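\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\title{Examples of slow convergence for adaptive regularization\\
fill balls of radius $\epsilon^{\Theta(1/\log\log n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\half}{\tfrac12}
\newcommand{\AR}{{\sf AR2}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\maketitle

\begin{abstract}
The adaptive cubic regularization algorithm finds an $\epsilon$-approximate
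critical point of a nonconvex function in $\calO(\epsilon^{-3/2})$ iterations.
Toint showed that the functions attaining this bound are not isolated, and
noted that their set may shrink as $\epsilon$ tends to zero. This paper
determines how fast it shrinks. In dimension $n$, the largest ball of such
functions has radius $\epsilon^{\Theta(1/\log\log n)}$ in the norm of functions
with Lipschitz Hessian. Thus, for every $\alpha>0$, there are examples in a
fixed dimension that keep the full worst-case complexity under \emph{every}
perturbation of size $\epsilon^\alpha$. Conversely, a suitable random
perturbation of size $\delta$ reduces the expected number of iterations to
$(n/\delta)^{\calO(\log\log n)}+\calO(\log\log(1/\epsilon))$ for every
objective satisfying the standard assumptions. No perturbation of size
$\delta$ improves the order of this exponent. The smoothed complexity of the
algorithm is therefore quasi-polynomial, but not polynomial.
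\end{abstract}

{\small\textbf{Keywords:} complexity theory, adaptive regularization methods,
smoothed analysis, nonconvex optimization.}

\section{Introduction}

Cubic regularization of Newton's method
\cite{Grie81,NestPoly06,CartGoulToin11} is central to the complexity theory of
nonconvex optimization, of which \cite{CartGoulToin22} gives a full account.
Its adaptive version, the \AR\ algorithm, reduces the norm of the gradient
below $\epsilon$ in $\calO(\epsilon^{-3/2})$ iterations whenever the objective
is bounded below and has a Lipschitz Hessian. This bound is attained
\cite{CartGoulToin10}, and no algorithm does better in high dimension
\cite{CarmDuchHindSidf20}. Its asymptotic form for a fixed function is studied
in \cite{GratSimToin24,HindJian26}.

The functions attaining the bound are artificial, and one would like to know
how exceptional they are. Toint \cite{Toin25} showed that they are not
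isolated: the interpolation data of the univariate example of
\cite{CartGoulToin10} can be varied without accelerating the algorithm. He also
remarked that the resulting set may shrink with $\epsilon$. Indeed, each of his
first-order examples is destroyed by a linear term of slope at most
$3\epsilon$, which makes the starting point critical. One might expect this of
every example, since most gradients met in a slow run have size
$\calO(\epsilon)$. The same question is approached from the other side by
smoothed analysis \cite{SpieTeng04}, which bounds the expected cost after a
small random perturbation. Cortild and Cartis \cite{CortCart26} recently added a
random positive definite quadratic to a convex objective and obtained a bound
for cubic regularization that depends on $\epsilon$ only through
$\log\log(1/\epsilon)$. They also treat a nonconvex setting based on gradient
domination. These arguments do not cover general nonconvex objectives.

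The purpose of this paper is to answer the question from both sides. We first
construct, for each integer $J\geq2$, a function of $2^{\calO(2^J)}$ variables
on which \AR\ needs $\epsilon^{-3/2}$ iterations after \emph{any} perturbation
of size $\epsilon^{8/J}$. Its Lipschitz constants do not depend on $J$ or
$\epsilon$. We then construct a random perturbation of size $\delta$ after which
\AR\ needs, on average and for \emph{any} objective, only
$(n/\delta)^{\calO(\log\log n)}+\calO(\log\log(1/\epsilon))$ iterations. Each
result shows that the exponent in the other has the right order. The double
logarithm has the same cause in both: a quadratic in $p$ variables has about
$p^2/2$ coefficients, so that about $p^2$ variables are needed to neutralize a
perturbation in $p$ directions.

Section~\ref{context-s} recalls the algorithm and its basic properties. The
example is built in Section~\ref{example-s}, and the bound for random
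perturbations is proved in Section~\ref{bound-s}. Section~\ref{discussion-s}
combines the two results and discusses their scope.

\section{The context}\label{context-s}

We consider the unconstrained minimization of a twice differentiable function
$F:\RR^n\to\RR$ whose Hessian is Lipschitz continuous with constant $L_F$. Norms
of vectors are Euclidean, and norms of matrices and tensors are the induced
ones. Functions are measured by
\[
\|F\|_{2,1}=\max\Big[\sup_x|F(x)|,\ \sup_x\|\nabla F(x)\|,\
\sup_x\|\nabla^2F(x)\|,\ L_F\Big].
\]
We write $T_{F,2}(x,s)=F(x)+\nabla F(x)^Ts+\half s^T\nabla^2F(x)s$. As in
\cite{Toin25}, we use the algorithm with exact steps.

\begin{center}\fbox{\parbox{0.95\textwidth}{
\textbf{Algorithm \AR}
\begin{description}
\item[Step 0.] Choose $q\in\{1,2\}$, $\epsilon\in(0,1]$, $x_0\in\RR^n$ and
constants $0<\sigma_{\min}\leq\sigma_0$, $0<\eta_1\leq\eta_2<1$ and
$0<\gamma_1<1<\gamma_2<\gamma_3$. Set $k=0$.
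\item[Step 1.] Stop if $\|\nabla F(x_k)\|\leq\epsilon$ and, when $q=2$,
$\lambda_{\min}[\nabla^2F(x_k)]\geq-\sqrt\epsilon$.
\item[Step 2.] Let $s_k$ be a global minimizer of
$T_{F,2}(x_k,s)+\frac16\sigma_k\|s\|^3$.
\item[Step 3.] Let $\rho_k=[F(x_k)-F(x_k+s_k)]/[F(x_k)-T_{F,2}(x_k,s_k)]$. If
$\rho_k\geq\eta_1$, the iteration is \emph{successful} and $x_{k+1}=x_k+s_k$.
Otherwise $x_{k+1}=x_k$.
\item[Step 4.] Choose $\sigma_{k+1}$ in
$[\max(\sigma_{\min},\gamma_1\sigma_k),\sigma_k]$ if $\rho_k\geq\eta_2$, in
$[\sigma_k,\gamma_2\sigma_k]$ if $\eta_1\leq\rho_k<\eta_2$, and in
$[\gamma_2\sigma_k,\gamma_3\sigma_k]$ otherwise. Increase $k$ and return to
Step~1.
\end{description}}}\end{center}

An \emph{implementation} is a rule making the choices left open in Steps~2
and~4, as a measurable function of the values and derivatives of $F$ at the
points evaluated so far. We denote by $N_\epsilon(F)$ the number of iterations
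before termination. Our results hold for every implementation and both values
of $q$.

By \cite[Theorem~3.1]{CartGoulToin11}, the step and the multiplier
$\mu_k=\half\sigma_k\|s_k\|$ satisfy
\begin{equation}\label{opt}
\nabla F(x_k)+\nabla^2F(x_k)s_k+\mu_ks_k=0
\quad\text{and}\quad
\nabla^2F(x_k)+\mu_kI\succeq0 .
\end{equation}
The following consequences are standard (see \cite{CartGoulToin22}).

\begin{lemma}\label{standard}
Let $L_F\leq L$. There is a constant $\kappa\geq\max[1,L]$, depending only on
$L$ and the constants of the algorithm, such that every successful iteration
satisfies
\begin{equation}\label{succ}
F(x_k)-F(x_{k+1})\geq\frac{\|s_k\|^3}{\kappa},\quad
\|\nabla F(x_{k+1})\|\leq\kappa\|s_k\|^2,\quad
\lambda_{\min}[\nabla^2F(x_{k+1})]\geq-\kappa\|s_k\|,
\end{equation}
and at least $k/\kappa-1$ of the first $k$ iterations are successful.
\end{lemma}

\begin{proof}
By \eqref{opt}, the denominator of $\rho_k$ is at least
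$\frac14\sigma_k\|s_k\|^3$. Hence $|\rho_k-1|\leq L/\sigma_k$ and
$\sigma_k\leq\sigma_{\max}=\max[\sigma_0,\gamma_3L/(1-\eta_2)]$. Taylor's theorem
and \eqref{opt} then give \eqref{succ}. After $S$ successful and $U$
unsuccessful iterations we have $\sigma_0\gamma_1^S\gamma_2^U\leq\sigma_{\max}$,
which gives the last statement.
\end{proof}

In particular, $N_\epsilon(F)=\calO(\epsilon^{-3/2})$, with a constant depending
only on $\kappa$ and $F(x_0)-\inf F$.

\section{The example}\label{example-s}

We wish to prove the following result.

\begin{theorem}\label{lower}
There are an absolute integer $d$ and a constant $\kappa_f$, depending only on
$\sigma_0$ and $\sigma_{\min}$, with the following property. Let $J\geq2$ and
$n\geq(5d+1)^{2^{J-1}}$. For every sufficiently small $\epsilon$, there is a
function $f:\RR^n\to\RR$ with $\|f\|_{2,1}\leq\kappa_f$ such that
\[
N_\epsilon(f+g)\geq\epsilon^{-3/2}
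\]
for every starting point $x_0$ and every function $g$ satisfying
\begin{equation}\label{gsmall}
\max\big[\,\|x_0\|,\ \|\nabla g(0)\|,\ \|\nabla^2g(0)\|,\ L_g\,\big]
\leq\epsilon^{8/J}.
\end{equation}
\end{theorem}

The idea is to let the algorithm measure $g$ and then lead it to a region where
$f$ cancels what was measured. Along a direction of negative curvature, the sign
of the step reveals the sign of a very small directional derivative. Repeating
this experiment gives the gradient and Hessian of $g$ in a subspace. The results
are stored in other variables, which are then held in place by a large positive
curvature. Once the measured quadratic is cancelled, the same process can be
repeated inside the subspace with much shorter steps.

Two ingredients are borrowed. The objective decreases along a fractal curve, as
in Whitney's function that is not constant on an arc of critical points
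\cite{Whit35}. The encoding of a discrete computation in a smooth objective is
familiar from hardness results such as \cite{FearGoldHollSava23}.

\subsection{Constants and variables}

By Assouad's embedding theorem \cite{Asso83}, the line with the metric
$|t-t'|^{1/3}$ has a bi-Lipschitz embedding in some $\RR^d$. After scaling, we
obtain an absolute constant $\beta>0$ and a curve $\zeta:\RR\to\RR^d$ with
$\zeta(0)=0$ and
\begin{equation}\label{curve}
16\beta\,|t-t'|^{1/3}\leq\|\zeta(t)-\zeta(t')\|\leq\tfrac13|t-t'|^{1/3}.
\end{equation}
We set
\[
\nu=4\sigma_0,\qquad M=13\,\sigma_0/\sigma_{\min},\qquad
\kappa_1=4\sigma_0(M+5)^2,\qquad \Lambda=12(\kappa_1+1)/\beta .
\]
One more constant $K$, depending only on $\sigma_0$ and $\sigma_{\min}$, is fixed
in Section~\ref{end-s}. The quantities depending on $\epsilon$ are
\[
R=\lceil\epsilon^{-1/(2J+8)}\rceil,\qquad \ell_j=R^{-4-j},\qquad h=R^{-11},
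\qquad \delta=R^{-16},\qquad \omega_j=hR^3\ell_j^2 .
\]
For small $\epsilon$ we have
\begin{equation}\label{epsR}
\ell_J^2\leq\epsilon\leq2\ell_J^2\quad\text{and}\quad\epsilon^{8/J}\leq\delta .
\end{equation}
In this section, $C$ denotes constants depending only on $\sigma_0$ and
$\sigma_{\min}$. The symbols $\calO(\cdot)$ and $o(\cdot)$ refer to
$R\to\infty$. They may also depend on $n$ and $J$, but they are uniform in the
iteration, the implementation, $x_0$ and $g$. We always assume $R$ large enough.

The variables are split into blocks $x=(x^{[1]},\ldots,x^{[J]})$. The last block
lies in $\RR^{5d}$ and consists of five \emph{clocks} in $\RR^d$. For $j<J$,
block $j$ has one coordinate for each pair $(i,l)$, where $i$ is a coordinate of
the blocks $j+1,\ldots,J$, and $l$ is either such a coordinate or $0$. If $n_j$
is the total dimension of the blocks $j,\ldots,J$, then $n_j+1=(n_{j+1}+1)^2$,
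so that $n_1<(5d+1)^{2^{J-1}}\leq n$. The remaining variables are appended to
block~1. We write $e_i$ for the coordinate vectors, and $e_0=0$.

Let $\Gamma(t)$ be the point whose five clocks equal $\zeta(t)$ and whose other
blocks vanish. Then $\|\Gamma(t)-\Gamma(t')\|\leq|t-t'|^{1/3}$.

\subsection{The schedule}

We first describe the path that the iterates should follow. It is a fixed list of
\emph{steps} $k=0,1,\ldots,N-1$. Step $k$ has a \emph{scale} $r_k$ and a time
$t_k=\sum_{k'<k}r_{k'}^3$. It is either a \emph{move} or a \emph{test} of a
coordinate $i$, and a test has an outcome $+$ or $-$.

To coordinate $(i,l)$ of block $j$ we attach an integer \emph{counter} $c_{il}$,
which is initially zero. The appended variables have counters that remain zero.
The \emph{nominal point} of step $k$ is
\[
a=\Gamma(t_k)+o_k+(\ell_1c^{[1]},\ldots,\ell_{J-1}c^{[J-1]},0),
\]
where $c^{[j]}$ lists the current counters of block $j$, and the \emph{offset}
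$o_k$ is zero unless stated otherwise. Only the counters depend on the outcomes
of the tests.

The whole list is one phase of level~1. A \emph{phase of level $j$} has three
parts.
\begin{enumerate}
\item If $j\geq2$, it starts with moves of scales
$\ell_{j-1}/2,\ \ell_{j-1}/4,\ldots$, continued as long as the scale is at least
$\ell_j$.
\item If $j=J$, it continues with $R^{15}$ moves of scale $\ell_J$. If $j<J$, it
continues with $R^3$ rounds.
\item If $j\geq2$, it ends with moves having the scales of part~1 in reverse
order.
\end{enumerate}
A \emph{round} starts with one probe for each pair $(i,l)$ of block $j$. It then
runs one phase of level $j+1$. It finally resets the counters of block $j$: each
counter is given $R^3$ moves, each of which brings it one unit closer to zero if
it is not already zero. The \emph{probe} $(i,l)$ consists of
\begin{enumerate}
\item[(a)] $R^4$ moves, each adding $\ell_je_l$ to the offset;
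\item[(b)] $R^3$ cycles, each made of $R$ moves, a test of coordinate $i$, and a
move that decreases $c_{il}$ by one after the outcome $+$ and increases it by one
after the outcome $-$;
\item[(c)] $2R^4$ moves bringing the offset back to zero in equal decrements.
\end{enumerate}
Throughout (b), the $i$-th entry of the offset compensates for the motion of
$\Gamma$, so that $a_i$ stays constant. The steps of the probes and of the reset
have scale $\ell_j$.

The \emph{level} of a step is that of the innermost phase containing it. At level
$j$ we write $x=(y,u)$, where $y$ gathers the blocks $1,\ldots,j-1$ and $u$ the
others. At level~1, statements about $y$ are void.

The \emph{node} $\calN$ of step $k$ is the set $\{a\}$, except just after a test
of coordinate $i$ with outcome $\pm$, when it is the segment
$a\pm[r_k,Mr_k]\,e_i$. We denote its $u$-part by $\calN^u$. The node determines
the counters and the pending outcome. It therefore determines the next nominal
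point, which we call the \emph{target} $a^+$. Considering all sequences of
outcomes gives finitely many nodes for each step. The following properties hold.

\begin{description}
\item[(P1)] Consecutive scales differ by a factor at most 2. At level $j$ we have
$\ell_j\leq r_k\leq\half\ell_{j-1}$.
\item[(P2)] Counters are at most $R^3$ in modulus. Every point of a node is within
$(M+2)r_k$ of its target, and within $r_k$ if the step is a test.
\item[(P3)] Distinct sets $\calN^u$ for the same step are at distance at least
$r_k$.
\item[(P4)] At each step, at least three clocks equal $\zeta(t_k)$ on all nodes,
equal $\zeta(t_{k+1})$ at all targets, and do not contain the coordinate being
tested. Indeed, probe $(i,l)$ affects the clocks only in the coordinates $i$
and~$l$.
\item[(P5)] A phase of level $j$ lasts a time at most $2R^{15}\ell_j^3$, and its
successive nodes stay within $2R^5\ell_j$ of its first nominal point. In
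particular $t_k\leq2$.
\end{description}
To verify (P5), write the duration as $D_j\ell_j^3$. Then
$D_J=R^{15}+\calO(R^3)$ and $D_j=D_{j+1}+\calO(R^7)$. Offsets and counters
contribute only $\calO(R^4\ell_j)$ to the displacement. Finally, counting the
moves of level $J$ and using \eqref{epsR} gives
\begin{equation}\label{count}
N\geq R^{3(J-1)}R^{15}=\ell_J^{-3}\geq\epsilon^{-3/2}.
\end{equation}

\subsection{The function}

We attach a quadratic $p(u)$ to each node. For a move of scale $r$ it is
\[
p(u)=\half\Lambda r\,\|u-a^+_u\|^2 .
\]
For a test in probe $(i,l)$ at level $j$, we write $\hat w_{il}=\omega_jc_{il}$
and set
\[
p(u)=\half\Lambda\ell_j\sum_{i'\neq i}(u_{i'}-a^+_{i'})^2
-\half\nu\ell_j(u_i-a_i)^2-\Big(1+\frac\nu\Lambda\Big)\hat w_{il}\,(u_i-a_i).
\]
For a given step, $p$ depends on the node only through $\calN^u$.

Now consider a phase $\calP$ of level $j+1\geq2$ and a value $c$ of the counters of
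block $j$. Let $u'$ gather the blocks $j+1,\ldots,J$, and let $\bar a$ be the
$u'$-part of the first nominal point of $\calP$. Let $\hat b_i=\hat w_{i0}$, and let
$\hat S$ be the symmetric part of the matrix with entries
$(\hat w_{il}-\hat w_{i0})/(R^4\ell_j)$. We define
\[
Q(u')=\hat b^T(u'-\bar a)+\half(u'-\bar a)^T\hat S(u'-\bar a),
\qquad
W_j(x)=\half\Lambda\ell_j\|x^{[j]}-\ell_jc\|^2-Q(u').
\]
The first term of $W_j$ holds the counters in place, and the second cancels the
measured quadratic. The \emph{cell} of a node of step $k$ and level $j$ is the set
\[
\big\{x:\ \dist(u,\calN^u)\leq\beta r_k,\ \
\|x^{[j']}-a^{[j']}\|\leq\beta\ell_{j'}\text{ for all }j'<j\big\}.
\]

\begin{lemma}\label{glue}
There is a function $f$ with $\|f\|_{2,1}\leq C(1+K)$ which, on the cell of each
node of step $k$ and level $j$, agrees to second order with
\begin{equation}\label{local}
-Kt_k+\sum_{j'<j}W_{j'}(x)+p(u).
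\end{equation}
Here $W_{j'}$ corresponds to the counters of the node and to the phase of level
$j'+1$ containing step $k$.
\end{lemma}

\begin{proof}
Let $\varphi[S,r]$ be a smooth function equal to 1 within distance $\beta r$ of the
set $S$ and to 0 beyond distance $2\beta r$, whose derivatives of order $e\leq3$ are
bounded by $Cr^{-e}$. For a compact $S\subset\RR^{5d}$ it is obtained by
mollification. For a point or a segment in any dimension it is obtained from
univariate functions of the radial and axial coordinates. In both cases $C$ does not
depend on $n$.

Let $\calZ_k\subset\RR^{5d}$ be the union of the last blocks of the nodes of step
$k$. By (P4), any two steps have a common clock that shows the correct value for
both. Thus \eqref{curve} and (P1) give, for $k\neq k'$,
\begin{equation}\label{sep}
\dist(\calZ_k,\calZ_{k'})\geq16\beta|t_k-t_{k'}|^{1/3}\geq8\beta\max[r_k,r_{k'}].
\end{equation}
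Set $\vartheta=t_k$ on the closed $\beta r_k$-neighbourhood of $\calZ_k$. Then
$|\vartheta|\leq2$ and $|\vartheta(z)-\vartheta(z')|\leq C\|z-z'\|^3$. Whitney's
extension theorem \cite[Chapter~VI, Theorem~4]{Stei70}, applied with zero first and
second derivatives, extends any such function to $\RR^{5d}$ with
$\|\vartheta\|_{2,1}\leq C$.

Let $\varphi_k=\varphi[\calZ_k,r_k]$. For a phase $\calP$ of level $j+1\geq2$, let
$\varphi_\calP=\varphi[\bigcup_{k\in\calP}\calZ_k,\ell_j]$. By \eqref{sep}, the
$\varphi_k$ have disjoint supports. If a step or a phase lies inside $\calP$, then
$\varphi_\calP=1$ on the support of its cutoff. The times of steps inside and outside
$\calP$ differ by at least $(\ell_j/2)^3$. Hence, by \eqref{sep}, the support of
$\varphi_\calP$ misses that of every step or phase disjoint from $\calP$. Define
\begin{align*}
\hat p_k&=\sum_{\calN^u}\varphi[\calN^u,r_k](u)\,p(u),\\
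\hat W_\calP&=\sum_c\varphi[\ell_jc,\ell_j](x^{[j]})
\Big(\half\Lambda\ell_j\|x^{[j]}-\ell_jc\|^2
-\varphi[\bar a,3R^4\ell_j/\beta](u')\,Q(u')\Big),\\
f&=-K\vartheta(x^{[J]})+\sum_\calP\varphi_\calP(x^{[J]})\,\hat W_\calP
+\sum_k\varphi_k(x^{[J]})\,\hat p_k .
\end{align*}
The terms of $\hat p_k$ have disjoint supports by (P3), and so do those of
$\hat W_\calP$. By (P5), the cutoff multiplying $Q$ equals 1 on the cells of $\calP$.
Therefore $f$ equals \eqref{local} on each cell. The derivatives agree as well,
because a cell is the closure of its interior.

It remains to bound $f$. By (P2), $\|\nabla^e(\varphi_k\hat p_k)\|\leq Cr_k^{3-e}$ for
$e\leq3$. Also $\hat b=\calO(hR^6\ell_j^2)$ and $\hat S=\calO(hR^2\ell_j)$. The terms
of $\hat W_\calP$ involving $Q$ thus have $e$-th derivatives of size
$\calO(hR^{10}\ell_j^{3-e})=o(\ell_j^{3-e})$, and
$\|\nabla^e(\varphi_\calP\hat W_\calP)\|\leq C\ell_j^{3-e}$. At a given point, at most
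one step and one chain of nested phases contribute to $f$. For $e\leq2$ the bounds
form a geometric series. For $e=3$, note that $\varphi_\calP=1$ near the point for
every phase of the chain except the innermost. Up to $o(1)$, these phases contribute
functions of distinct blocks $x^{[j]}$, whose third derivatives along a vector $\xi$
add up to at most $C\sum_j\|\xi^{[j]}\|^3\leq C\|\xi\|^3$.
\end{proof}

\subsection{One iteration}

We now fix $g$ and $x_0$ satisfying \eqref{gsmall} and apply \AR\ to $F=f+g$. Given a
node of step $k$ and level $j$, we write
\[
G=g+\sum_{j'<j}W_{j'},\qquad F_k=-Kt_k+G+p .
\]
These functions are defined on $\RR^n$ and have $\delta$-Lipschitz Hessians, and $F$
agrees to second order with $F_k$ on the cell. The function $G$ is the same for all
steps of level $j$ in a given phase of level $j$.

A phase of level $j$ with first iterate $x_*$ is \emph{calibrated} if there is a matrix
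$\Pi=\binom{Y}{I}$, with rows split as $(y,u)$ and $\|Y\|=\calO(h)$, such that
\begin{equation}\label{calib}
\nabla^2_{yy}G(x)\succeq(1-o(1))\Lambda\ell_{j-1}I,\qquad
\nabla^2G(x)\Pi=\calO(h\ell_j),\qquad
w(x):=\Pi^T\nabla G(x)=\calO(hR^5\ell_j^2)
\end{equation}
at $x=x_*$. Thus $G$ is strongly convex in $y$ and almost constant along the columns of
$\Pi$. Because $\delta R^5=h$, the estimates \eqref{calib} then hold on the whole ball
$\calB$ of centre $x_*$ and radius $4R^5\ell_j$, and $w$ is $\calO(h\ell_j)$-Lipschitz
on $\calB$.

We shall show by induction that the iterates follow a sequence of successive nodes, in
the sense that $\sigma_k\leq\sigma_0$ and the following hold.
\begin{description}
\item[(H1)] $\dist(u_k,\calN^u)\leq\beta r_k$ and $\|\nabla_yG(x_k)\|\leq\kappa_1r_k^2$.
\item[(H2)] For each phase of level $j'\geq2$ containing step $k$, with first iterate
$x_*$, we have $\|x_*^{[j'-1]}-a^{[j'-1]}\|\leq\half\beta\ell_{j'-1}$, and the blocks
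$1,\ldots,j'-1$ of $x_k-x_*$ have joint norm at most $\frac14\beta\ell_{j'-1}$.
\item[(H3)] Each phase containing step $k$ is calibrated.
\end{description}
Conditions (H1) and (H2) place $x_k$ in the cell of its node. With (P5), they also give
\begin{equation}\label{inball}
\|x_k-x_*\|\leq3R^5\ell_{j'}
\end{equation}
for each phase of level $j'\geq1$ containing step $k$.

\begin{lemma}\label{onestep}
Suppose that the induction hypotheses hold up to step $k$, and let
$x^+=(y^+,u^+)=x_k+s_k$. Then
\[
\|\nabla F(x_k)\|\geq3r_k^2,\qquad \|s_k\|\leq(M+5)r_k,\qquad
\|\nabla F_k(x^+)\|\leq\tfrac14\kappa_1r_k^2,
\]
and $u^+$ is within $\half\beta r_k$ of the corresponding blocks of the next node. For a
test of coordinate $i$, the next node is the one with outcome $\sign(e_i^Ts_k)$.
\end{lemma}

\begin{proof}
Write $r$, $\ell$, $s$, $\mu$, $w$ and $A$ for $r_k$, $\ell_j$, $s_k$, $\mu_k$, $w(x_k)$
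and $\nabla^2G(x_k)$. By \eqref{calib} and (P1), $w=o(\ell^2)$ and
$A_{yy}\succeq\Lambda rI$.

On a clock given by (P4), $u_k-a^+_u$ has norm at least $15\beta r$, by \eqref{curve} and
(H1). Hence
$\|\Pi^T\nabla F(x_k)\|=\|\nabla p(u_k)+w\|\geq(15\beta\Lambda-o(1))r^2$, which proves the
first claim.

The first part of \eqref{opt} reads $\nabla G(x_k)+As+(0,\nabla p(u^+))+\mu s=0$. Write
$s=\Pi s_u+(v,0)$. The $y$-rows give
$(A_{yy}+\mu I)v=-\nabla_yG(x_k)-(A\Pi s_u)_y-\mu Ys_u$, and so
\begin{equation}\label{sy}
\|s_y\|\leq\kappa_1r/\Lambda+\calO(h)\|s\|\leq r+\calO(h)\|s\|.
\end{equation}
Multiplying instead by $\Pi^T$ gives
\begin{equation}\label{soft}
\nabla p(u^+)+\mu s_u+w=\calO(h)(\ell+\mu)\|s\|.
\end{equation}
On all coordinates of $u$ except the tested one, if any, this means that
\begin{equation}\label{contract}
u^+-a^+=\frac{\mu}{\Lambda r+\mu}(u_k-a^+)-\frac{w}{\Lambda r+\mu}+\calO(h)\|s\|.
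\end{equation}
The part of $s$ in these coordinates therefore has norm at most
$\|u_k-a_u^+\|+o(r)+\calO(h)\|s\|$. For a move, (P2), (H1) and \eqref{sy} now give
$\|s\|\leq(M+5)r$.

For a test of coordinate $i$ we have $r=\ell$, and the same bounds give
$\|s-s_ie_i\|\leq3\ell+\calO(h)\|s\|$. Applying the second part of \eqref{opt} to the
column of $\Pi$ with index $i$ yields
\begin{equation}\label{mulow}
\mu\geq\nu\ell-\calO(h\ell).
\end{equation}
Hence $\|s\|\geq2\mu/\sigma_0\geq7\ell$ and $|s_i|\geq\half\|s\|\geq3\ell$. Row $i$ of
\eqref{soft} is
\begin{equation}\label{testrow}
(\mu-\nu\ell)s_i=\nu\ell(u_{k,i}-a_i)+\Big(1+\frac\nu\Lambda\Big)\hat w_{il}-w_i
+\calO(h)\mu\|s\|.
\end{equation}
Since $\hat w_{il}=o(\ell^2)$, division by $|s_i|$ gives
$\mu-\nu\ell\leq\frac13\beta\nu\ell+o(\ell)+\calO(h)\mu$. Thus $\mu\leq\frac32\nu\ell$ and
$\|s\|\leq2\mu/\sigma_{\min}\leq(M-1)\ell$. It follows that $u^+_i-a_i$ has the sign of
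$s_i$ and a modulus in $[\ell,M\ell]$. Recall also that $a_i^+=a_i$.

In both cases $\mu\leq\half\sigma_0(M+5)r$. The right-hand side of \eqref{contract} then
has norm at most $\kappa_1r/(8\Lambda)+o(r)\leq\half\beta r$, which locates $u^+$.
Finally, \eqref{opt} gives
$\|\nabla F_k(x^+)\|\leq\half(\sigma_0+\delta)\|s\|^2\leq\frac14\kappa_1r^2$.
\end{proof}

\subsection{Measuring the perturbation}

\begin{lemma}\label{measure}
Suppose that the induction hypotheses hold up to the last step of the probes of a round
of level $j$, and that the next iterate $x_*'$ satisfies {\rm(H1)} and {\rm(H2)}. Then the
phase of level $j+1$ starting at $x_*'$ is calibrated.
\end{lemma}

The implied constants at level $j+1$ are determined by those at level $j$. They do not
grow with the number of iterations, because each round starts from the same estimates
\eqref{calib}.

\begin{proof}
Write $\ell=\ell_j$ and $\omega=\omega_j$, and let $G$, $\Pi$ and $w$ belong to the phase
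of level $j$.

\emph{The counters.} During part (b) of probe $(i,l)$ we have
$x_k=x_*'+R^4\ell e_l+\calO(R^3\ell)$. Indeed, $y$ varies by $\calO(R\ell)$ by (H2), block
$j$ varies by $\calO(R^3\ell)$, and $\Gamma$ moves by $\calO(R^{4/3}\ell)$ during the
$\calO(R^4)$ steps of the probes. Therefore
\[
w_i(x_k)=\bar w_{il}+\calO(\omega),\qquad\text{where}\quad
\bar w_{il}=w_i(x_*'+R^4\ell e_l).
\]
Set $z_k=u_{k,i}-a_i+\bar w_{il}/(\Lambda\ell)$. Since $a_i$ is constant, \eqref{contract}
shows that each of the $R$ moves preceding a test satisfies
\[
z_{k+1}=\frac{\mu_k}{\Lambda\ell+\mu_k}\,z_k+\calO(\omega/\ell).
\]
The factor is at most $\half$ and $z_k$ is initially $\calO(\ell)$. Hence
$z_k=\calO(\omega/\ell)$ at the test, and \eqref{testrow} becomes
\[
(\mu_k-\nu\ell)s_i=\Big(1+\frac\nu\Lambda\Big)(\hat w_{il}-\bar w_{il})+\calO(\omega).
\]
Together with \eqref{mulow}, this gives
$\sign(s_i)(\hat w_{il}-\bar w_{il})\geq-\calO(\omega)$. Whenever
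$|\hat w_{il}-\bar w_{il}|$ exceeds a fixed multiple of $\omega$, the cycle therefore moves
$\hat w_{il}$ towards $\bar w_{il}$ by $\omega$. Initially $\hat w_{il}=0$, while
$\bar w_{il}=\calO(R^2\omega)$ by \eqref{calib}. After the $R^3$ cycles we thus have
$\hat w_{il}=\bar w_{il}+\calO(\omega)$.

\emph{The measured quadratic.} Let $A=\nabla^2G(x_*')$. Let $\Pi_1$ and $E$ consist of the
columns of $\Pi$ and of the $n\times n$ identity matrix that correspond to $u'$. The
matrix $\Pi_1-E$ is $\calO(h)$ and vanishes outside the $y$-rows. By Taylor's theorem, the
matrix with entries $(\hat w_{il}-\hat w_{i0})/(R^4\ell)$ equals
\[
\Pi_1^TAE+\calO(\delta R^4\ell)+\calO\big(\omega/(R^4\ell)\big)=\Pi_1^TAE+\calO(h\ell/R).
\]
Both $\Pi_1^TAE$ and its transpose equal $\Pi_1^TA\Pi_1+\calO(h^2\ell)$. We conclude that
\begin{equation}\label{measured}
\hat b=\Pi_1^T\nabla G(x_*')+\calO(\omega),\qquad \hat S=E^TA\Pi_1+\calO(h\ell/R).
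\end{equation}

\emph{The new phase.} Let $G'=G+W_j$, $A'=\nabla^2G'(x_*')$ and $y'=(y,x^{[j]})$. A vector
$\xi$ with zero $u'$-part can be written as $\xi=(v,0)+\Pi\pi$ with $\pi=(\xi^{[j]},0)$. Then
\[
\xi^TA'\xi=v^TA_{yy}v+\Lambda\ell\|\pi\|^2+\calO(h\ell)\|\xi\|^2
\geq(1-o(1))\Lambda\ell\|\xi\|^2 ,
\]
which is the first condition of \eqref{calib} at level $j+1$.

Next, $A'\Pi_1=A\Pi_1-E\hat S$ is $\calO(h\ell)$, and its $u'$-rows are $\calO(h\ell/R)$ by
\eqref{measured}. Let $Z$ be the matrix with zero $u'$-rows and with $y'$-rows
$-(A'_{y'y'})^{-1}(A'\Pi_1)_{y'}=\calO(h)$. Put $\Pi'=\Pi_1+Z$. The $y'$-rows of $A'\Pi'$
vanish. Its other rows are therefore
\[
E^TA'\Pi'=\Pi_1^TA'\Pi'=(A'\Pi_1)^TE+\calO(h^2\ell)=\calO(h\ell/R)=\calO(h\ell_{j+1}),
\]
which is the second condition.

Finally, (H1) at $x_*'$ gives $\nabla_{y'}G'(x_*')=\calO(\ell^2)$ and
$u_*'-\bar a=\calO(\ell)$. Hence
\[
\Pi'^T\nabla G'(x_*')=\Pi_1^T\nabla G(x_*')-\hat b-\hat S(u_*'-\bar a)+\calO(h\ell^2)
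=\calO(\omega).
\]
Since $\omega=hR^5\ell_{j+1}^2$, this is the third condition.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}\label{end-s}

At $k=0$, (H1) holds because $\|x_0\|\leq\delta\leq\beta\ell_1$, and (H2) is void.
Condition (H3) holds with $\Pi=I$, because $h\ell_1=hR^5\ell_1^2=\delta$. Suppose that the
hypotheses hold up to a step $k<N-1$ of level $j$. We verify them at $x^+=x_k+s_k$, with
the next node given by Lemma~\ref{onestep}.

\emph{Condition} (H2). Take a phase of level $j'\geq2$ containing step $k$, and use its own
$y$, $u$, $G$, $\Pi$ and $x_*$. By \eqref{inball} and Lemma~\ref{onestep}, $x^+\in\calB$. The
function $F_k-G$ does not depend on $y$. Hence $\nabla_yG$ has norm at most
$\kappa_1\ell_{j'-1}^2$ at $x^+$, by Lemma~\ref{onestep}, and also at $x_*$, by (H1). Write
$x^+-x_*=\Pi\,\Delta u+(v,0)$, and let $\bar A$ be the mean of $\nabla^2G$ on the segment
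$[x_*,x^+]$. Then
\[
\bar A_{yy}v=\nabla_yG(x^+)-\nabla_yG(x_*)-(\bar A\Pi\,\Delta u)_y .
\]
Since $\Delta u=\calO(R^5\ell_{j'})$, \eqref{calib} gives
\begin{equation}\label{frozen}
\|y^+-y_*\|\leq\|v\|+\|Y\Delta u\|\leq3\kappa_1\ell_{j'-1}/\Lambda
\leq\tfrac14\beta\ell_{j'-1}.
\end{equation}
If a new phase starts at step $k+1$, then $r_k=\ell_j$, and Lemma~\ref{onestep} gives (H2)
for that phase.

\emph{Condition} (H1). If the level does not change, (H1) follows from Lemma~\ref{onestep}
and $r_{k+1}\geq\half r_k$. The same is true if a new phase starts. In that case step $k$ is
a move of scale $\ell_j$, so that $p$ and $W_j$ have the same gradient in block $j$. If a
phase ends at step $k$, then $r_{k+1}=\ell_{j-1}=2r_k$ and block $j-1$ rejoins $u$. By (H2)
and \eqref{frozen}, this block is within $\frac34\beta r_{k+1}$ of its nominal value. The
later blocks are within $\frac14\beta r_{k+1}$ of theirs, and the gradient bound again follows
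from Lemma~\ref{onestep}.

\emph{Acceptance of the step.} The point $x^+$ lies in the cell of the next node, so that
$F(x^+)=F_{k+1}(x^+)$. The function $F_{k+1}-F_k+Kr_k^3$ is the difference of two quadratics
$p$, with the additional term $W_j$ or $-W_{j-1}$ if the level changes. Its value at $x^+$ is
at most $Cr_k^3$, with $C$ independent of $K$. We fix $K=C+1$ and obtain
\[
F(x^+)\leq F_k(x^+)-r_k^3\leq T_{F,2}(x_k,s_k)+\tfrac16\delta\|s_k\|^3-r_k^3
\leq T_{F,2}(x_k,s_k).
\]
Thus $\rho_k\geq1$, which gives $x_{k+1}=x^+$ and $\sigma_{k+1}\leq\sigma_k\leq\sigma_0$.

\emph{Condition} (H3) now follows from Lemma~\ref{measure}, and the induction is complete.
By Lemma~\ref{onestep} and \eqref{epsR}, $\|\nabla F(x_k)\|\geq3\ell_J^2>\epsilon$ for all
$k<N$. The theorem follows from \eqref{count} and Lemma~\ref{glue}. \qed

\section{The matching bound}\label{bound-s}

We now show that the doubly exponential growth of the dimension in Theorem~\ref{lower} cannot
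be avoided. The auxiliary notation of Section~\ref{example-s} is no longer in use. Define
\[
P_0=0,\qquad P_j=\half(P_{j-1}+1)(P_{j-1}+2),\qquad J_n=\min\{j:\ P_j\geq n\}.
\]
The sequence $P_j$ starts with $0,1,3,10,66,2278$. From $P_j\geq\half P_{j-1}^2$ and these
first values, we get $P_j\geq2^{2^{j-2}}$ for $j\geq2$. Hence
\begin{equation}\label{Jn}
J_n\leq3+\log_2\log_2n\qquad(n\geq2).
\end{equation}

\begin{theorem}\label{upper}
For every $n$ there is a random function $g:\RR^n\to\RR$ with $\|g\|_{2,1}\leq1$, whose law
depends only on $n$, with the following property. If $L_f\leq L$, $f(x_0)-\inf f\leq\Delta$ and
$\delta,\epsilon\in(0,1]$, then
\[
\EE\,N_\epsilon(f+\delta g)\leq(1+\Delta)\Big(\frac{\kappa_*n^{13}}{\delta}\Big)^{12J_n}
+\kappa_*\log_2\log_2\frac2\epsilon ,
\]
where $\kappa_*$ depends only on $L$ and the constants of the algorithm.
\end{theorem}

A short step either starts the quadratic convergence or ends at an almost critical point with
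an almost singular Hessian. We show that the algorithm rarely meets such points. The proof is
in the spirit of Yomdin's quantitative Sard theorem \cite{Yomd83}. It uses a quantitative form
of the classical fact that symmetric matrices of corank $p$ have codimension $p(p+1)/2$
\cite{ArnoGuseVarc85}. A direct covering argument would cost a factor exponential in $n$. We
avoid this by lowering the number of small eigenvalues from $P_j$ to $P_{j-1}$, one scale at a
time.

Throughout this section, $\kappa$ is the constant of Lemma~\ref{standard} for the Lipschitz
constant $L+1$.

\subsection{The random function}

Let $Q(x)=b^Tx+\half x^TBx$. Here $(b,B)$ is a standard Gaussian element of the Euclidean space
of vectors and symmetric matrices with the Frobenius norm, conditioned on
$\|b\|^2+\|B\|_F^2\leq4n^2$. We call such pairs \emph{admissible}. The conditioning event has
probability at least $\half$ by Markov's inequality, and the law of $Q$ is invariant under
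orthogonal changes of variables.

The \emph{core} of a cube of side $\ell$ is the set of its points at distance at least
$\ell/(2n+2)$ from its boundary. Let $\calC$ be the core of the open unit cube centred at the
origin. Let $\chi$ be a product of univariate cutoffs, supported in this cube and equal to 1 on
$\calC$, with $\|\nabla^e\chi\|=\calO(n^{3e/2})$ for $e\leq3$. The derivatives of $\chi Q$ of
orders 0 to 3 are then bounded by $c_0n^7$, for an absolute constant $c_0\geq1$.

For each $\ell=2^{-l}$ with $l\geq0$, consider the open cubes of the $n+1$ grids with vertices
\[
\ell\Big(\mathbb{Z}^n+\frac{i}{n+1}(1,\ldots,1)\Big),\qquad i=0,\ldots,n.
\]
These grids have the standard property that every point lies in the core of one of their cubes.
Indeed, each of the $n$ coordinates of the point rules out at most one grid. We give each cube
$c$, with centre $z_c$, an independent copy $Q_c$ of $Q$, and set
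\[
g(x)=\sum_{l\geq0}\tau_l\,2^{-3l}\sum_{c\text{ of side }2^{-l}}(\chi Q_c)\big(2^l(x-z_c)\big),
\qquad \tau_l=\frac1{4c_0n^8(l+1)^2}.
\]
The cubes of one grid are disjoint, so that $\|g\|_{2,1}\leq(n+1)c_0n^7\sum_l\tau_l\leq1$.

\subsection{One cube}

We say that $x$ is \emph{$r$-degenerate} for $F$ if
\[
\|\nabla F(x)\|\leq\kappa r^2\quad\text{and}\quad
\big|\lambda_{\min}[\nabla^2F(x)]\big|\leq4\kappa r .
\]
We also set $A=8\kappa\sqrt n$.

\begin{lemma}\label{cube}
Let $F=F_0+\tau Q$, where $F_0$ is deterministic with $L_{F_0}\leq\kappa$ and
$0<\tau\leq1/(4n)$. Let $p\geq1$, $P=\half p(p+1)$ and $0<r\leq\theta\leq(\tau/(32nA))^2$. Let
$X$ be the set of $r$-degenerate points of $\calC$ at which $\nabla^2F$ has at most $P$
eigenvalues in $(-\infty,A]$ and at least $p$ eigenvalues in $(-\infty,A\theta]$. Then $X$ is
covered by sets of diameter at most $2r$ whose expected number is at most $r$.
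\end{lemma}

\begin{proof}
\emph{Reduction to at most $P$ variables.} We may assume that $X$ is nonempty for some admissible
pair. Fix one such pair and one point of its set $X$, and let $H_*$ be the Hessian there. Choose
orthonormal coordinates $x=(u,v)$ diagonalizing $H_*$, where $u\in\RR^m$ corresponds to the
eigenvalues not exceeding $A$. These coordinates are deterministic, and $p\leq m\leq P$.

Let $a=A/4$. For every admissible pair, every Hessian $H$ of $F$ on $\calC$ satisfies
$\|H-H_*\|\leq\kappa\sqrt n+4n\tau\leq a$. So does every mean of such Hessians. Hence
$H_{vv}\succeq3aI$, $\|H_{vu}\|\leq a$, and the $u$-rows of $H$ have norm at most $5a$. For every
vector $\xi$ it follows that
\begin{equation}\label{graph}
3a\|\xi_v\|\leq a\|\xi_u\|+\|(H\xi)_v\| .
\end{equation}
In particular,
\begin{equation}\label{cone}
\|H\xi\|\leq a\|\xi\|\quad\text{implies}\quad\|\xi_v\|\leq\|\xi_u\| .
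\end{equation}

At the cost of a factor 2, we compute with the unconditioned Gaussian law and count only
admissible pairs. Orthonormal components of $b$ and the upper triangular entries of $B$ are then
independent, with densities at most 1. We fix $b_v$, $B_{uv}$ and $B_{vv}$, assuming that they
can be completed to an admissible pair. This fixes the map $\nabla_vF$.

Cover the projection of $\calC$ on the $u$-space by at most $(2n/r)^m$ cubes $U$ of diameter at
most $r$. The sets
\[
Z_U=\{x\in\calC:\ u\in U,\ \|\nabla_vF(x)\|\leq\kappa r^2\}
\]
cover $X$ and do not depend on $b_u$ or $B_{uu}$. Applying \eqref{graph} to the difference of two
points of $Z_U$ and to the mean Hessian between them shows that $Z_U$ has diameter at most $2r$.
Fix a point $z$ in a nonempty $Z_U$ and put $H=\nabla^2F(z)$. We bound the probability that $Z_U$
contains a point $x\in X$. If it does, then $\|H-\nabla^2F(x)\|\leq2\kappa r$.

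\emph{The constraint on $B_{uu}$.} There is then a $p$-dimensional subspace on which
$\|H\xi\|\leq2A\theta\|\xi\|$. By \eqref{cone}, it projects injectively on the $u$-space. Let $V$
be an $n\times p$ basis matrix of this subspace. Choose a set $S$ of $p$ of its $u$-rows maximizing
$|\det V_S|$, and change the basis so that $V_S=I$. By Cramer's rule, the entries of the $u$-rows
are at most 1 in modulus. By \eqref{cone}, the columns of $V$ have norm at most $2\sqrt n$.

Now fix $S$ and all entries of $B$ outside $S\times S$. Suppose that two values of $B_{SS}$ give
matrices $H$ and $H'$ having such bases $V$ and $V'$. Then
\[
(H-H')_{SS}=V'^T(H-H')V=V'^T(HV)-(H'V')^TV,
\]
and every entry of this matrix is at most $16nA\theta$ in modulus. Each of the $P$ free entries of
$\tau B_{SS}$ is thus confined to an interval of length $16nA\theta$. Summing over $S$, the required
subspace exists with probability at most $2^m(16nA\theta/\tau)^P$.

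\emph{The constraint on $b_u$.} Now fix $B_{uu}$, and hence $H$. Let $e$ be a unit eigenvector for the
leftmost eigenvalue of $H$. If $x$ exists, then $\|He\|\leq6\kappa r\leq a$, so that
$\|e_u\|\geq\half$ by \eqref{cone}. Comparing the gradients at $x$ and $z$ gives
\[
|e^T\nabla F(z)|\leq\kappa r^2+12\kappa r^2+2\kappa r^2\leq2Ar^2,
\qquad
\|\nabla_uF(z)\|\leq\kappa r^2+10ar\leq4Ar .
\]
This confines $\tau b_u$ to a box with one side $8Ar^2$ and $m-1$ sides $8Ar$. That event has
probability at most $r(8Ar/\tau)^m$.

The expected number of sets $Z_U$ meeting $X$ is therefore at most
\[
2\Big(\frac{2n}r\Big)^m2^m\Big(\frac{16nA\theta}\tau\Big)^Pr\Big(\frac{8Ar}\tau\Big)^m
\leq2r\Big(\frac{512\,n^2A^2\theta}{\tau^2}\Big)^P\leq r. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}

Let $F=f+\delta g$, $N=N_\epsilon(F)$ and $J=J_n$, and note that $1\leq J\leq n$. We have $L_F\leq L+1$
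and $F(x_0)-\inf F\leq\Delta+2$. By Lemma~\ref{standard}, $N$ is a bounded random variable.

Let $\theta=2^{-w}$, where $w$ is the least integer with $2^w\geq(c_1\kappa n^{12}/\delta)^4$ and $c_1$ is
a large absolute constant. We use only the cubes of sides $\ell_j=\theta^{J-j}$ for $j=1,\ldots,J$, and
we put $\ell_0=\theta^J$. The weights $\tau=\delta\tau_l$ of these cubes are at least
$\delta/(4c_0n^8w^2J^2)$. Since $w^4=\calO(2^{w/2})$, a large enough $c_1$ ensures that
$\theta\leq(\tau/(32nA))^2$ for all of them. We set
\[
r_*=\frac{\theta^J}{100\,\kappa^3(n+1)J}.
\]
A successful iteration is \emph{long} if $\|s_k\|>r_*$. Otherwise it is \emph{degenerate} if
$\lambda_{\min}[\nabla^2F(x_{k+1})]\leq4\kappa\|s_k\|$, and \emph{regular} if this inequality fails.

\emph{Long iterations.} By \eqref{succ}, there are at most $\kappa(\Delta+2)r_*^{-3}$ of them.

\emph{Regular iterations.} Let $\lambda$ be the leftmost eigenvalue of the Hessian at the current
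iterate, and let $\psi=2\kappa\|\nabla F\|/\lambda^2$. After a regular iteration, \eqref{succ} gives
$\lambda>0$, $\psi\leq\frac18$ and $\|\nabla F\|\leq1$. From such a point, \eqref{opt} gives
$\|s\|\leq\|\nabla F\|/\lambda$. The next successful iteration thus satisfies
\[
\lambda^+\geq\tfrac{15}{16}\lambda,\qquad \|\nabla F^+\|\leq\half\psi\|\nabla F\|,\qquad
\psi^+\leq\psi^2 .
\]
Hence at most $2+\log_2\log_2(2/\epsilon)$ successful iterations follow the first regular one.

\emph{Degenerate iterations.} For such an iteration, let $r\in\{r_*,r_*/2,r_*/4,\ldots\}$ satisfy
$\half r<\|s_k\|\leq r$. By \eqref{succ}, $x_{k+1}$ is $r$-degenerate. Let $j$ be the least index such
that $\nabla^2F(x_{k+1})$ has at most $P_j$ eigenvalues in $(-\infty,A\ell_j]$. Then $j\leq J$ because
$P_J\geq n$, and $j\geq1$ because $4\kappa r\leq A\ell_0$. At least $p=P_{j-1}+1$ eigenvalues lie in
$(-\infty,A\theta\ell_j]$, and $\half p(p+1)=P_j$. We charge the iteration to a cube $c$ of side $\ell_j$
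whose core contains $x_{k+1}$.

Fix such a cube $c$ and condition on all quadratics other than $Q_c$. On $\calC$, the function
$F(z_c+\ell_jx)/\ell_j^3$ has the form $F_0+\tau Q_c$ of Lemma~\ref{cube}. We apply that lemma with
$r/\ell_j\leq\theta$ in place of $r$. It shows that the iterates charged to $c$ with a given $r$ are
covered by sets of diameter at most $2r$, whose expected number is at most $r/\ell_j$.

By the trapezoidal rule, the values of $F$ at two $r$-degenerate points of one such set differ by at most
$2\kappa r^3+\frac1{12}\kappa(2r)^3\leq3\kappa r^3$. Each iteration concerned decreases $F$ by at least
$r^3/(8\kappa)$. Hence each set accounts for at most $25\kappa^2$ iterations. Summing over $r$, the number
of iterations charged to $c$ is bounded by a random variable whose conditional expectation is at most
$50\kappa^2r_*\theta^{-J}$.

An iteration can be charged to $c$ only if $c$ is \emph{visited}, meaning that the algorithm evaluates $F$
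at a point of $c$. Until the first such evaluation, the run is the same as if the term of $c$ were removed
from $g$. The event that $c$ is visited is therefore determined by the other quadratics. Moreover, each of
the $N+1$ evaluation points lies in at most $(n+1)J$ of the cubes that we use. The number $N_{\rm deg}$ of
degenerate iterations thus satisfies
\[
\EE N_{\rm deg}\leq50\kappa^2r_*\theta^{-J}\sum_c\mathbb{P}(c\text{ is visited})
\leq50\kappa^2r_*\theta^{-J}(n+1)J\,(\EE N+1)=\frac{\EE N+1}{2\kappa}.
\]

\emph{Conclusion.} The last statement of Lemma~\ref{standard} gives
\[
\EE N\leq\kappa\Big(4+\kappa(\Delta+2)r_*^{-3}+\log_2\log_2\frac2\epsilon\Big)+\frac{\EE N+1}2 .
\]
Since $\EE N$ is finite, we may solve for it. The theorem then follows from
$\theta^{-1}\leq2(c_1\kappa n^{12}/\delta)^4$ and the definition of $r_*$. \qed

\section{Discussion}\label{discussion-s}

We may now return to the question of \cite{Toin25}. Take $x_0=0$, and call $F$ \emph{slow} if
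$N_\epsilon(F)\geq\epsilon^{-3/2}$. Let $\varrho(n,\epsilon)$ be the supremum of the radii $\delta\leq1$
for which some ball $\{F:\|F-f\|_{2,1}\leq\delta\}$ with $\|f\|_{2,1}\leq\kappa_f$ contains only slow
functions, or zero if there is no such ball.

\begin{corollary}\label{radius}
Let $n\geq2$ and $\kappa_d=\log_2\log_2(5d+1)$. For all sufficiently small $\epsilon$,
\[
\epsilon^{8/(\log_2\log_2n-\kappa_d)}\ \leq\ \varrho(n,\epsilon)\ \leq\
\epsilon^{1/(8\log_2\log_2n+25)},
\]
where the left inequality assumes $n\geq(5d+1)^2$.
\end{corollary}

\begin{proof}
Let $\lambda=\log_2\log_2n$. The left inequality is Theorem~\ref{lower} with
$J=1+\lfloor\lambda-\kappa_d\rfloor$. For the right one, take $\delta=\epsilon^{1/(8\lambda+25)}$ in
Theorem~\ref{upper}, with $L=\kappa_f$ and $\Delta=2\kappa_f$. By \eqref{Jn},
$12J_n/(8\lambda+25)<\frac32$. The expected number of iterations is therefore $o(\epsilon^{-3/2})$,
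uniformly in $f$, and each ball of radius $\delta$ contains a function that is not slow.
\end{proof}

The two theorems also determine the smoothed complexity. Choosing $\epsilon=\delta^{J/8}$ in
Theorem~\ref{lower} gives a function on which \AR\ needs at least $\delta^{-3J/16}$ iterations after every
perturbation of norm at most $\delta$. This applies to every probability law on such perturbations. It rules
out any bound that is polynomial in $1/\delta$ and $\log(1/\epsilon)$ with a degree independent of $n$, even
if its coefficients depend arbitrarily on $n$. We conclude that

\begin{center}\fbox{\parbox{0.95\textwidth}{\emph{the largest ball of functions on which the \AR\ algorithm
needs $\epsilon^{-3/2}$ iterations has radius $\epsilon^{\Theta(1/\log\log n)}$, and the best possible exponent
of $1/\delta$ in its smoothed complexity is $\Theta(\log\log n)$.}}}\end{center}

Because $\kappa_f$ does not depend on $n$, we may let $J$ grow slowly as $\epsilon$ tends to zero. This gives
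balls of slow functions with radius $\epsilon^{o(1)}$ and fixed Lipschitz constants. On the other hand, slow
functions are rare when $n$ and $\delta$ are fixed. By Theorem~\ref{upper} and Markov's inequality,
$f+\delta g$ is slow with probability $\calO(\epsilon^{3/2}\log\log(1/\epsilon))$, uniformly over all $f$ with
given $L$ and $\Delta$. As in \cite{Toin25}, our examples depend on $\epsilon$, so they are compatible with the
$o(\epsilon^{-3/2})$ bound of \cite{GratSimToin24} for a fixed function.

Our results have limits. The exponents in Corollary~\ref{radius} agree only up to an absolute factor, and
Theorem~\ref{lower} is informative only for very large $n$ and very small $\epsilon$. That theorem concerns
\AR\ with exact steps, and is not a lower bound for all algorithms. Theorem~\ref{upper} is proved for one
particular law, and concerns the minimization of the perturbed function. Finally, we do not know whether a
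radius independent of $\epsilon$ is possible when the dimension is unrestricted. By Theorem~\ref{upper}, this
would require $\log n\,\log\log n$ to grow at least in proportion to $\log(1/\epsilon)$.

{\footnotesize
\begin{thebibliography}{10}

\bibitem{ArnoGuseVarc85}
V.~I. Arnold, S.~M. Gusein-Zade, and A.~N. Varchenko.
\newblock {\em Singularities of Differentiable Maps, Volume I}.
\newblock Birkh\"auser, Boston, 1985.

\bibitem{Asso83}
P.~Assouad.
\newblock Plongements lipschitziens dans $\RR^n$.
\newblock {\em Bulletin de la Soci\'et\'e Math\'ematique de France}, 111:429--448, 1983.

\bibitem{CarmDuchHindSidf20}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
\newblock Lower bounds for finding stationary points {I}.
\newblock {\em Mathematical Programming}, 184:71--120, 2020.

\bibitem{CartGoulToin10}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
\newblock On the complexity of steepest descent, {N}ewton's and regularized {N}ewton's methods for
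nonconvex unconstrained optimization problems.
\newblock {\em SIAM Journal on Optimization}, 20(6):2833--2852, 2010.

\bibitem{CartGoulToin11}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
\newblock Adaptive cubic regularisation methods for unconstrained optimization. {P}art {I}: motivation,
convergence and numerical results.
\newblock {\em Mathematical Programming}, 127(2):245--295, 2011.

\bibitem{CartGoulToin22}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
\newblock {\em Evaluation Complexity of Algorithms for Nonconvex Optimization}.
\newblock SIAM, Philadelphia, 2022.

\bibitem{CortCart26}
D.~Cortild and C.~Cartis.
\newblock From worst-case to smoothed complexity in continuous optimization.
\newblock arXiv:2611.14282, 2026.

\bibitem{FearGoldHollSava23}
J.~Fearnley, P.~Goldberg, A.~Hollender, and R.~Savani.
\newblock The complexity of gradient descent: {CLS} = {PPAD} $\cap$ {PLS}.
\newblock {\em Journal of the ACM}, 70(1), 2023.

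\bibitem{GratSimToin24}
S.~Gratton, C.-K. Sim, and Ph.~L. Toint.
\newblock Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest
descent is $o(\epsilon^{-2})$ rather than $\calO(\epsilon^{-2})$.
\newblock arXiv:2408.09124, 2024.

\bibitem{Grie81}
A.~Griewank.
\newblock The modification of {N}ewton's method for unconstrained optimization by bounding cubic terms.
\newblock Technical Report NA/12, DAMTP, University of Cambridge, 1981.

\bibitem{HindJian26}
O.~Hinder and Y.~Jiang.
\newblock Asymptotic lower bounds for continuous optimization.
\newblock arXiv:2609.34303, 2026.

\bibitem{NestPoly06}
Yu.~Nesterov and B.~T. Polyak.
\newblock Cubic regularization of {N}ewton method and its global performance.
\newblock {\em Mathematical Programming}, 108(1):177--205, 2006.

\bibitem{SpieTeng04}
D.~A. Spielman and S.-H. Teng.
\newblock Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time.
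\newblock {\em Journal of the ACM}, 51(3):385--463, 2004.

\bibitem{Stei70}
E.~M. Stein.
\newblock {\em Singular Integrals and Differentiability Properties of Functions}.
\newblock Princeton University Press, 1970.

\bibitem{Toin25}
Ph.~L. Toint.
\newblock Examples of slow convergence for adaptive regularization optimization methods are not isolated.
\newblock {\em Mathematical Programming}, 2025. doi:10.1007/s10107-025-02286-1; arXiv:2409.16047.

\bibitem{Whit35}
H.~Whitney.
\newblock A function not constant on a connected set of critical points.
\newblock {\em Duke Mathematical Journal}, 1(4):514--517, 1935.

\bibitem{Yomd83}
Y.~Yomdin.
\newblock The geometry of critical and near-critical values of differentiable mappings.
\newblock {\em Mathematische Annalen}, 264:495--515, 1983.

\end{thebibliography}
}
\end{document}
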